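# The Most Robust Loss for Many Labels and the Limits of M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust a method that minimizes an average loss can be. A distribution on $K$ labels is estimated within a model when a fraction $\epsilon\le1/2$ of the data is arbitrary. A loss is judged by its population bias in total variation, maximized over models and contaminations. The smallest bias attainable by any loss is of order $\min\{1,\sqrt{\epsilon\log(1+K\epsilon)}\}$. As $K\to\infty$, the optimum is attained with the exact constant, uniformly in $\epsilon$, by the $\eta$-type $U$-divergence with a suitably chosen negative $\eta$. With feature vectors that can also be contaminated, one such loss is asymptotically optimal for all $\epsilon$ at once. We also construct finite models of nearly mutually singular distributions on which every loss fails when $\epsilon\log K$ is large, even a loss designed for the model. Consequently, there is a countable family of densities on which every M-estimator has breakdown point zero, although a minimum distance estimator recovers the truth under 49% contamination.

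## 1 Introduction

Most methods of classification and density estimation choose a member of a model by minimizing an average loss. Since the logarithmic loss is sensitive to outliers, much effort has gone into finding a substitute. Three approaches are relevant here:

- **Robust boosting:** The exponential loss is replaced by one that limits the weights of examples (Domingo & Watanabe, 2000; Takenouchi & Eguchi, 2004; Kanamori, Takenouchi, Eguchi, & Murata, 2007).
- **Robust divergences:** The Kullback-Leibler (KL) divergence is replaced by another divergence into which the empirical distribution can be substituted (Basu, Harris, Hjort, & Jones, 1998; Fujisawa & Eguchi, 2008).
- **Distances and tests:** The average loss is given up in favor of a minimum distance or of pairwise tests (Donoho & Liu, 1988; Birgé, 2006; Baraud, Birgé, & Sart, 2017).

Murata, Takenouchi, Kanamori, and Eguchi (2004) joined the first two approaches through the Bregman divergence of a convex function $U$, and asked which $U$ is the most robust. Their answer is MadaBoost. It concerns two labels, infinitesimal contamination, one boosting step with a binary classifier, and convex losses consistent for the logistic model.

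In this letter, we take up the question for many labels, finite contamination, arbitrary models, and arbitrary losses. The criterion is the maximum bias of Huber (1964), measured in total variation. With $K$ labels and contamination $\epsilon\le1/2$, we obtain three results.

1. The best loss has bias of order $\min\{1,\sqrt{\epsilon\log(1+K\epsilon)}\}$. As $K\to\infty$, the exact optimum is attained by the $\eta$-type divergence listed by Murata et al., with a negative $\eta$ tuned to $K$ and $\epsilon$ (theorem 2).
2. When feature vectors are present and may be contaminated, a single loss of this type is asymptotically optimal at every contamination level. For regular proper losses, the lower bound already holds in one-parameter logistic models with a real-valued decision function (theorem 3).
3. The barrier at $\epsilon$ of order $1/\log K$ remains when the loss may be designed for the model (theorem 4). On a continuous space, there is a model on which no loss is robust at all (corollary 1).

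The minimum total variation distance estimator has bias at most $2\epsilon$ in every model. The third approach therefore achieves something that no choice of loss can.

The closest earlier result we know is due to He and Simpson (1993). They showed that locally linear estimators, which include smooth M-estimators, cannot be bias minimax in higher dimensions. Our bounds for general models assume no smoothness and cover all contamination levels. Long and Servedio (2008) showed that label noise defeats convex potential boosters, while we allow nonconvex losses. Haghtalab, Musco, and Waggoner (2019) found obstructions for local losses on large domains. One of our constructions uses martingales of probability vectors with large variation, whose order of magnitude was determined by Neyman (2013). We need the exact constant and a pathwise version, and we prove both.

Section 2 defines the maximum bias and the $\eta$-type loss. Section 3 gives the upper bound and builds contaminations under which no loss can rank two candidates correctly. Section 4 derives the main results and compares some familiar losses. Section 5 states the remaining problems.

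## 2 Loss Functions and Maximum Bias

Let $\mathcal Y$ be a set of $K\ge2$ labels and $\mathcal P$ the set of probability distributions on it. Write $\delta_y$ for the point mass at $y$, and put

$$\|p-q\|=\frac12\sum_y|p(y)-q(y)|.$$

Throughout, $0<\epsilon\le1/2$ and logarithms are natural. Feature vectors are added in section 4.2.

A *loss* is any function $\ell:\mathcal Y\times\mathcal P\to(-\infty,\infty]$. Its risk is

$$H(p,q)=\sum_y p(y)\ell(y,q),$$

with $0\cdot\infty=0$. Given a model $\mathcal Q\subset\mathcal P$ and a data distribution $p$, the M-estimator minimizes $H(p,\cdot)$ over $\mathcal Q$. The data distribution lies in the contamination neighborhood of a true $q_0\in\mathcal Q$,

$$\mathcal N_\epsilon(q_0)=\{(1-\epsilon)q_0+\epsilon r:\ r\in\mathcal P\}.$$

**Definition 1** (maximum bias). *The maximum bias $B_\ell(\epsilon)$ is the supremum of $\|\hat q-q_0\|$ over all models $\mathcal Q$, all $q_0\in\mathcal Q$, all $p\in\mathcal N_\epsilon(q_0)$, and all minimizers $\hat q$ of $H(p,\cdot)$ on $\mathcal Q$. We put $B^*(K,\epsilon)=\inf_\ell B_\ell(\epsilon)$.*

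The supremum over models reflects the situation in boosting, where the loss is fixed before the weak learners are supplied. The loss may depend on $K$ and $\epsilon$. Since two-point models are allowed,

$$B_\ell(\epsilon)=\sup\{\|q'-q\|:\ H(p,q')\le H(p,q)\text{ for some }p\in\mathcal N_\epsilon(q)\}.\tag{2.1}$$

For a convex function $U$ with $\xi=(U')^{-1}$, the loss of the $U$-divergence is $\sum_kU(\xi(q(k)))-\xi(q(y))$. The $\eta$-type function is $U(z)=(1-\eta)e^z+\eta z$. Taking $\eta=-\tau<0$ and dropping a constant gives

$$\ell_\tau(y,q)=-\log(q(y)+\tau)-\tau\sum_k\log(q(k)+\tau).\tag{2.2}$$

We write $B_\tau$ for its maximum bias. This loss applies the same smoothing to the label and to the prediction. The two operations are known separately as label smoothing (Szegedy et al., 2016) and forward correction (Patrini et al., 2017).

Two functions will describe the answer. The first is

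$$W(s)=\sup\Big\{b-a:\ 0<a\le b<1,\ \ b\log\frac ba+(1-b)\log\frac{1-b}{1-a}\le s\Big\},\tag{2.3}$$

the inverse of the sharp Pinsker bound (Vajda, 1970; Fedotov, Harremoës, & Topsøe, 2003). Merging the labels into two groups gives $\|p-q\|\le W(\mathrm{KL}(p,q))$. The function $W$ is nondecreasing, and it is concave by the joint convexity of KL. Moreover, $W(s)\le\sqrt{s/2}$ with asymptotic equality as $s\to0$, and $W(s)\to W(\infty)=1$ as $s\to\infty$.

The second function $\sigma=\sigma(K,\epsilon)$ is defined by

$$\sigma^2=\frac12\inf_{\tau>0}(1+K\tau)g(\tau),\qquad g(\tau)=\int_0^\epsilon\frac{\epsilon-v}{v+\tau}\,dv=(\epsilon+\tau)\log\Big(1+\frac\epsilon\tau\Big)-\epsilon.\tag{2.4}$$

## 3 Geometrical Structure of Contamination

**3.1 Neighborhoods in the $\eta$-Type Divergence.** The divergence of $\ell_\tau$ is

$$D_\tau(p,q)=H(p,q)-H(p,p)=\sum_y\int_{q(y)}^{p(y)}\frac{p(y)-v}{v+\tau}\,dv.\tag{3.1}$$

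It equals $1+K\tau$ times the KL divergence between $(p+\tau)/(1+K\tau)$ and $(q+\tau)/(1+K\tau)$. Hence it is jointly convex, and

$$\|p-q\|\le(1+K\tau)\,W\Big(\frac{D_\tau(p,q)}{1+K\tau}\Big).\tag{3.2}$$

**Theorem 1.** *For every $\tau>0$,*

$$B_\tau(\epsilon)\le\epsilon+(1+K\tau)\,W\Big(\frac{g(\tau)+\epsilon^2}{1+K\tau}\Big)\le\epsilon+\sqrt{\frac{(1+K\tau)(g(\tau)+\epsilon^2)}2}.\tag{3.3}$$

**Proof.** Let $p=(1-\epsilon)q+\epsilon r$. We claim that $D_\tau(p,q)\le g(\tau)+\epsilon^2$. By convexity, we may take $r=\delta_y$. The mass at $y$ increases by at most $\epsilon$ from a nonnegative value, so its term in equation 3.1 is at most $g(\tau)$. The term of any other label $k$ is at most $\epsilon^2q(k)/(2(1-\epsilon))\le\epsilon^2q(k)$. This proves the claim.

If $H(p,q')\le H(p,q)$, then $D_\tau(p,q')\le D_\tau(p,q)$. Apply equation 3.2 to $p$ and $q'$, and use $\|p-q\|\le\epsilon$. ∎

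The size of the leading term is as follows.

**Lemma 1.** *We have*

$$\tfrac14\epsilon\log(1+K\epsilon)\le\sigma^2\le\epsilon\log(1+K\epsilon).$$

*Also, $\sigma\le\epsilon\sqrt K/2$, with equality if $K\epsilon\le3$, and $\sigma^2\sim\frac12\epsilon\log(K\epsilon)$ as $K\epsilon\to\infty$.*

**Proof.** Two decreasing functions of a random variable have nonnegative covariance. Applied to $\epsilon-v$ and $1/(v+\tau)$, this gives the first inequality in

$$\tfrac12\epsilon\log(1+\epsilon/\tau)\le g(\tau)\le\epsilon\log(1+\epsilon/\tau).\tag{3.4}$$

The second is immediate. Since $g(\tau)$ decreases and $\tau g(\tau)$ increases, we have $\frac12g(1/K)\le\sigma^2\le g(1/K)$. This proves the first assertion. Together with the closed form of $g$, it also proves the lower half of the asymptotic formula. For the upper half, take $K\tau=1/\log(K\epsilon)$.

Finally,

$$(1+K\tau)g(\tau)-\frac{K\epsilon^2}2=\int_0^\epsilon(\epsilon-v)\frac{1-Kv}{v+\tau}\,dv,$$

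which tends to zero as $\tau\to\infty$. Under the density proportional to $\epsilon-v$, the mean of $1-Kv$ is $1-K\epsilon/3$. The covariance inequality therefore makes the integral nonnegative when $K\epsilon\le3$. ∎

**3.2 Balanced Triples.** A loss sees only a candidate and one label. To bound all losses at once, we make the true candidate and a false one look alike in this respect.

**Definition 2** (balanced triple). *Let $(q,q',p)$ be a random triple in $\mathcal P^3$ with finitely many possible values, and draw a label $Y$ from $p$. The triple is $\epsilon$-balanced if $p\in\mathcal N_\epsilon(q)$ always holds and the pairs $(q,Y)$ and $(q',Y)$ have the same law.*

**Lemma 2.** *For every loss, some possible value of an $\epsilon$-balanced triple satisfies $H(p,q')\le H(p,q)$. In particular, if $\|q'-q\|\ge d$ always holds, then $B^*(K,\epsilon)\ge d$.*

**Proof.** We have

$$E\,H(p,q)=E\,\ell(Y,q)=E\,\ell(Y,q')=E\,H(p,q').$$

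If $H(p,q)<H(p,q')$ always held, the first expectation would be finite and smaller than the last. The second assertion follows from equation 2.1. ∎

Mixing all three members with the uniform distribution in the same proportion preserves balance. Thus the resulting bounds on $B^*$ also hold for losses defined only on strictly positive distributions.

Nor do the bounds rest on the treatment of ties. Suppose that $p$ is positive and that the vectors $\ell(\cdot,q)$ and $\ell(\cdot,q')$ are finite and different. Then an arbitrarily small further contamination turns a tie into a strict preference for $q'$.

**3.3 Balanced Triples from Rearrangements.** Fix $q$ and $p\in\mathcal N_\epsilon(q)$. Let $q'$ be a random rearrangement of the entries of $q$, and suppose that

$$q(Y)\text{ and }q'(Y)\text{ have the same law.}\tag{3.5}$$

Apply one uniformly random permutation of the labels to $q$, $q'$, and $p$. Given the value $q(Y)=v$, the pair $(q,Y)$ is now uniform over all pairs consisting of a rearrangement and a label to which it assigns $v$. The same is true of $(q',Y)$ given $q'(Y)=v$. Therefore the permuted triple is balanced.

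**Example 1.** Take

$$q=\tfrac14(0,1,2,0,1),\qquad q'=\tfrac14(2,0,1,1,0),\qquad p=\tfrac23q+\tfrac13\delta_1.$$

Both $q(Y)$ and $q'(Y)$ are uniform on $\{0,1/4,1/2\}$. Hence $B^*(5,1/3)\ge3/4$, although $p$ is not in the neighborhood of $q'$.

In general, we lift one outlying label from the lowest probability level to the highest. This offsets many small exchanges between neighboring levels.

**Lemma 3.** *With $\gamma=8\sigma+5/\sqrt K$, we have $B^*(K,\epsilon)\ge(1-\gamma)\sigma-\epsilon$.*

**Proof.** We may assume that $\gamma<1$.

*Step 1: Choice of parameters.* Put

$$A_i=\int_0^\epsilon\frac{(\epsilon-v)v^i}{(v+\tau)^2}\,dv\quad(i=0,1),\qquad A=\max\{A_0/K,\,A_1\},$$

so that $g=g(\tau)=A_1+\tau A_0$. We choose $\tau$ such that

$$g^2\ge2(1-\gamma)\sigma^2A.$$

To see that this is possible, note that $A_1/A_0$ is continuous in $\tau$, with limits $0$ and $\epsilon/3$ at the two ends of $(0,\infty)$. If $K\epsilon>3$, some $\tau$ has $A_0=KA_1$, and then $g^2/A=(1+K\tau)g\ge2\sigma^2$. If $K\epsilon\le3$, then $g^2/A\to K\epsilon^2/2=2\sigma^2$ as $\tau\to\infty$.

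Define

$$h=\frac g{(1-\gamma)\sigma},\qquad n=\Big\lfloor\frac{\log(1+\epsilon/\tau)}h\Big\rfloor,\qquad v_j=\tau(e^{jh}-1)\quad(0\le j\le n).$$

Then $0=v_0<\dots<v_n\le\epsilon$ and $2A/h^2\le1-\gamma$. Equation 3.4 and lemma 1 give $n\epsilon\le2\sigma$ and $n\le\sqrt K$. For $0\le j<n$, put

$$\Delta_j=v_{j+1}-v_j,\qquad N_j=\frac{\epsilon-v_{j+1}}{\Delta_j}.$$

By the Cauchy-Schwarz inequality, $h^2\le\Delta_j\int_{v_j}^{v_{j+1}}(v+\tau)^{-2}dv$. It follows that

$$2\sum_jN_j\le\frac{2A_0}{h^2}\le(1-\gamma)K,\qquad2\sum_jN_jv_j\le\frac{2A_1}{h^2}\le1-\gamma.\tag{3.6}$$

*Step 2: The distributions.* Let $q$ give masses $v_0,\dots,v_n$ to labels $y_0,\dots,y_n$. For each $j<n$, add $\lceil N_j\rceil$ new pairs of labels with masses $(v_j,v_{j+1})$. By equation 3.6, the number of labels used is at most

$$(1-\gamma)K+3n+1\le K-1.$$

Their total mass is at most

$$1-\gamma+\sum_jN_j\Delta_j+3n\epsilon\le1-\gamma+4n\epsilon\le1.$$

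Put the remaining mass on one further label, and let

$$p=\frac{q+\epsilon\delta_{y_0}}{1+\epsilon}\in\mathcal N_\epsilon(q).$$

To obtain $q'$, give $y_0$ the mass $v_n$, and give $y_{j+1}$ the mass $v_j$. In addition, exchange the two masses in $\tilde N_j$ of the pairs of type $j$. Here $\tilde N_j\in\{\lfloor N_j\rfloor,\lceil N_j\rceil\}$ is random with mean $N_j$.

*Step 3: Balance and distance.* For any real function $\phi$,

$$(1+\epsilon)\,E[\phi(q'(Y))-\phi(q(Y))]=\sum_{j<n}(\epsilon-v_{j+1}-N_j\Delta_j)\big(\phi(v_{j+1})-\phi(v_j)\big)=0.$$

Hence condition 3.5 holds. Furthermore, every realization satisfies

$$\|q'-q\|=\sum_{j<n}(\tilde N_j+1)\Delta_j\ge\sum_{j=1}^n(\epsilon-v_j).$$

The quantity $h\sum_{j=0}^n(\epsilon-v_j)$ is an upper Riemann sum for $g$ in the variable $\log(1+v/\tau)$. The distance is therefore at least $g/h-\epsilon=(1-\gamma)\sigma-\epsilon$. Lemma 2 completes the proof. ∎

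**3.4 Balanced Triples from Martingales.** Lemma 3 is sharp when the bias is small. For larger contamination, we use martingales $m_0,\dots,m_T$ in $\mathcal P$. All of them are defined on finite probability spaces, have strictly positive entries, and start from the uniform distribution.

**Lemma 4.** *Let $K\to\infty$, with $T$ depending on $K$.*

*(a) Suppose that $(\log K)/T\to s\in(0,\infty)$ and $0<d<W(s)$. For large $K$, there is a martingale with $\|m_t-m_{t-1}\|\ge d$ for every $t$ on every path.*

*(b) Suppose that $(\log K)/T\to0$. There are martingales with*

$$\frac1T\sum_{t=1}^TE\|m_t-m_{t-1}\|\ge(1-o(1))\sqrt{\frac{\log K}{2T}}.$$

**Proof.** In both parts, we follow $\Phi_t=\sum_ym_t(y)^{1+\kappa}$ for a small fixed $\kappa\in(0,1)$. Note that $\Phi_0=K^{-\kappa}$.

(a) Choose $0<a<b<1$, with $a$ rational and $b-a>d$, such that the divergence in equation 2.3 is less than $s$. Fix a positive integer $k$ for which $ak$ is an integer.

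At each step, group labels of equal mass into packs of size $k$, leaving fewer than $k$ labels of each mass unpacked. In each pack, choose $ak$ labels uniformly at random. Multiply their masses by $b/a$, and multiply the other masses in the pack by $(1-b)/(1-a)$. This preserves the mass of each pack and the conditional mean of each entry. The length of the step is $b-a$ times the total packed mass.

On every path, $\Phi_t\le\rho\,\Phi_{t-1}$, where

$$\rho=b\Big(\frac ba\Big)^\kappa+(1-b)\Big(\frac{1-b}{1-a}\Big)^\kappa\ge1.$$

As $\kappa\to0$, $(\log\rho)/\kappa$ tends to the divergence in equation 2.3. Choose $\kappa$ with $\log\rho<\kappa s$. Since $\Phi_t\le K^{-\kappa}\rho^T$, all masses stay below $e^{-cT}$ for some $c>0$ and all large $K$. At most $(T+1)^2$ different masses occur. The unpacked mass is therefore at most $k(T+1)^2e^{-cT}$, which tends to zero.

(b) Let $\lambda^2=2(1+\kappa)^{-3}(\log K)/T$, so that $\lambda\to0$. If $\Phi_{t-1}>\kappa$, put $m_t=m_{t-1}$. Otherwise, draw independent uniform signs $s_y$ and put

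$$m_t(y)=m_{t-1}(y)\{1+\lambda(s_y-\bar s)\},\qquad\bar s=\sum_ym_{t-1}(y)s_y.$$

This defines a martingale. In the second case, conditionally on the past,

$$E\bar s^2=\sum_ym_{t-1}(y)^2\le\kappa,\qquad E(s_y-\bar s)^2\le1+\kappa,$$

and the length of the step is $\lambda(1-\bar s^2)/2$.

Taylor's formula gives

$$E\Phi_t\le\{1+\tfrac12\kappa(1+\kappa)^2\lambda^2(1+O(\lambda))\}E\Phi_{t-1}.$$

Hence $E\Phi_T\le K^{-\kappa+\kappa/(1+\kappa)+o(1)}\to0$. By Markov's inequality, the probability that the process ever stops tends to zero. Every step thus has expected length at least $(1-o(1))(1-\kappa)\lambda/2$. Since $\kappa$ is arbitrary, the assertion follows. ∎

We now place all stages of a martingale side by side and close them into a cycle. Only the link from the last stage to the first needs contamination.

**Lemma 5.** *Suppose that a martingale of $T$ steps on $\lfloor K/(T+1)\rfloor$ labels has all its steps of length at least $d$. Then $B^*(K,1/(T+1))\ge(1-1/T)d$.*

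**Proof.** Take $T+1$ disjoint blocks of labels, with an independent copy $m^i$ of the martingale on block $i\in\{0,\dots,T\}$. Draw an independent uniform offset $o\in\{0,\dots,T\}$. Define stages in $\{0,\dots,T\}$ by $t_i=i+o$ and $t_i'=t_i-1$ modulo $T+1$.

On block $i$, put

$$q=\begin{cases}m^i_{t_i}/T,&t_i\ge1,\\0,&t_i=0,\end{cases}\qquad p=\begin{cases}m^i_{t_i}/(T+1),&t_i\ge1,\\m^i_T/(T+1),&t_i=0.\end{cases}$$

Define $q'$ in the same way as $q$, using the stages $t_i'$. Then $p\in\mathcal N_{1/(T+1)}(q)$. The blocks with $t_i\ge2$ give $\|q'-q\|\ge(T-1)d/T$.

The arrays $z=(t_i,m^i_{t_i})_i$ and $z'=(t_i',m^i_{t_i'})_i$ have the same law, and they determine $q$ and $q'$ by the same rule. By the martingale property, on every block,

$$E[p\mid z]=\frac{m^i_{t_i}}{T+1},\qquad E[p\mid z']=\frac{m^i_{t_i'}}{T+1}.$$

Thus $(z,Y)$ and $(z',Y)$ have the same law. The triple is balanced, and lemma 2 applies. ∎

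## 4 Statistical Properties of Loss Minimization

**4.1 Most Robust Loss Function.** The upper and lower bounds of section 3 now meet.

**Theorem 2.** *Let $K\to\infty$, with $\epsilon\in(0,1/2]$ depending on $K$.*

*(a) If $\epsilon\log K\to0$, then both $B^*(K,\epsilon)$ and $\inf_\tau B_\tau(\epsilon)$ equal $(1+o(1))\sigma(K,\epsilon)$.*

*(b) If $\epsilon\log K\to s\in(0,\infty]$, then both converge to $W(s)$.*

*Consequently, $\inf_\tau B_\tau(\epsilon)/B^*(K,\epsilon)\to1$ uniformly in $\epsilon$. Moreover, there is an absolute constant $c>0$ such that, for all $K\ge2$ and $0<\epsilon\le1/2$,*

$$c\min\{1,\sqrt{\epsilon\log(1+K\epsilon)}\}\le B^*(K,\epsilon)\le B_{1/K}(\epsilon)\le\min\{1,3\sqrt{\epsilon\log(1+K\epsilon)}\}.\tag{4.1}$$

**Proof.** (a) Lemma 1 gives $\sigma\to0$ and $\epsilon/\sigma\to0$. The lower bound therefore follows from lemma 3.

For the upper bound, put $\tau_0=\sqrt{\epsilon+1/K}$. Then $\tau_0\to0$, $K\tau_0\to\infty$, and $\epsilon/\tau_0\to0$. We use the inequalities

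$$\frac{\epsilon^2}{2(\epsilon+\tau)}\le g(\tau)\le\frac{\epsilon^2}{2\tau}.$$

They show that $(1+K\tau)g(\tau)=(1+o(1))K\epsilon^2/2$ uniformly for $\tau\ge\tau_0$. Restricting the infimum in equation 2.4 to $\tau\le\tau_0$ thus changes it by a factor $1+o(1)$. On that range, the same inequalities give $\epsilon^2=o(g(\tau))$ uniformly. Theorem 1 now gives the upper bound.

(b) Take a finite $s'\in(0,s)$, a number $d\in(0,W(s'))$, and $T=\lceil(\log K)/s'\rceil$. Eventually $1/(T+1)<\epsilon$, and

$$\frac{\log\lfloor K/(T+1)\rfloor}T\to s'.$$

Lemmas 4a and 5 give $\liminf B^*\ge d$. Let $d\uparrow W(s')$ and then $s'\uparrow s$.

The upper bound is trivial if $s=\infty$. Otherwise, use theorem 1 with $\tau=1/(K\log K)$. Then $K\tau\to0$, $\epsilon\to0$, and $g(\tau)\le s+o(1)$ by equation 3.4.

Every sequence with $K\to\infty$ has a subsequence of type a or type b. This proves the uniform statement.

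The upper bound in equation 4.1 follows from equations 3.3 and 3.4 and from $\epsilon\le\log(1+K\epsilon)$. If no constant $c$ existed, the ratio of $B^*$ to the minimum on the left would tend to zero along some sequence. Parts a and b exclude this for unbounded $K$.

For bounded $K$, it suffices to show that $B^*\ge\epsilon$. The distributions $\delta_1$ and $(1-\epsilon)\delta_1+\epsilon\delta_2$ are at distance $\epsilon$, and the second lies in the neighborhoods of both. Equation 2.1 therefore applies to one of the two orderings of this pair. ∎

For $K\epsilon\le3$, the optimal bias is $(1+o(1))\epsilon\sqrt K/2$. This linear range is the one described by a gross error sensitivity. It ends at $\epsilon$ of order $1/K$, long before the bias becomes substantial at $\epsilon$ of order $1/\log K$.

**4.2 Classification with Feature Vectors.** Let a model consist of conditional distributions $q(\cdot|\boldsymbol x)$ on a finite feature space, and let an example incur the loss $\ell(y,q(\cdot|\boldsymbol x))$. The data distribution is

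$$(1-\epsilon)\mu(\boldsymbol x)q_0(y|\boldsymbol x)+\epsilon r(\boldsymbol x,y),$$

where $r$ is arbitrary and may charge features outside the support of $\mu$. The bias of a minimizer $\hat q$ is

$$\sum_{\boldsymbol x}\mu(\boldsymbol x)\|\hat q(\cdot|\boldsymbol x)-q_0(\cdot|\boldsymbol x)\|.$$

Define $\bar B_\ell$, $\bar B_\tau$, and $\bar B^*$ as before, taking the supremum also over the feature space and $\mu$.

Call a loss *regular* if, on the strictly positive distributions, it is finite, continuous, bounded below, and strictly proper. The last condition means that $H(p,q)>H(p,p)$ for $q\ne p$.

**Theorem 3.** *Let $\tau=1/(K\log K)$. As $K\to\infty$, uniformly in $\epsilon\in(0,1/2]$,*

$$\bar B^*(K,\epsilon)\sim\bar B_\tau(\epsilon)\sim W(\epsilon\log K).\tag{4.2}$$

*For regular losses, the lower bound holds even if the models are restricted to one-parameter logistic models*

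$$q_\alpha(y|\boldsymbol x)\propto q_0(y|\boldsymbol x)\exp(\alpha f(\boldsymbol x,y)),\qquad0\le\alpha\le1,\tag{4.3}$$

*with real-valued $f$.*

**Proof.** By passing to subsequences, we may assume that $\epsilon\log K\to s\in[0,\infty]$.

*Upper bound.* The function $\ell_\tau(y,q)-\ell_\tau(y,\delta_y)=D_\tau(\delta_y,q)$ is nonnegative and convex in $q$. Its maximum is attained at a vertex and equals $\log(1+1/\tau)$. A minimizer therefore satisfies

$$(1-\epsilon)\sum_{\boldsymbol x}\mu(\boldsymbol x)D_\tau(q_0(\cdot|\boldsymbol x),\hat q(\cdot|\boldsymbol x))\le\epsilon\log(1+1/\tau).$$

Equation 3.2 and Jensen's inequality give

$$\bar B_\tau(\epsilon)\le(1+K\tau)\,W\Big(\frac{\epsilon\log(1+1/\tau)}{(1-\epsilon)(1+K\tau)}\Big).$$

If $s<\infty$, then $\epsilon\to0$, and concavity makes the right side $(1+o(1))W(\epsilon\log K)$. If $s=\infty$, we use $\bar B_\tau\le1$.

*Lower bound.* If $s=0$, use lemma 4b with $T=\lceil1/\epsilon\rceil$. If $s>0$, use lemma 4a with $T=\lceil(\log K)/s'\rceil$, and let $s'\uparrow s$ slowly. In either case, $1/(T+1)<\epsilon$, and the mean step length $d$ of the martingale is at least $(1-o(1))W(\epsilon\log K)$.

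The features are the pairs $(t,\omega)$, where $0\le t\le T$ and $\omega$ is a path of the martingale. Under $\mu$, the path has its own law and $t$ is independently uniform on $\{1,\dots,T\}$. Consider the two candidates

$$q_0(\cdot|t,\omega)=m_t,\qquad q_1(\cdot|t,\omega)=\begin{cases}m_{t-1},&t\ge1,\\m_T,&t=0.\end{cases}$$

The contamination has weight $1/(T+1)$. It sets $t=0$, draws a path, and draws the label from $m_T$.

Put $h_t=E\,H(m_t,m_t)$. By the martingale property, both candidates have risk $(h_0+\dots+h_T)/(T+1)$, whatever the loss. The bias of $q_1$ is $d$. This proves equation 4.2.

*Logistic models.* Let $\ell$ be regular. After adding a constant, we may assume that $\ell\ge0$. Keep the features with $t\ge1$, and put $f=\log(m_{t-1}/m_t)$ on them. The risk $R(\alpha)$ of the clean data satisfies

$$R(\alpha)\ge R(0),\qquad R(1)-R(0)=(h_0-h_T)/T>0.$$

Replace the other features by $K$ points $\boldsymbol x_y$, and spread the contamination $\epsilon$ uniformly over the pairs $(\boldsymbol x_y,y)$. Fix $\alpha_1\in(0,1)$ and a large $C$, and let

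$$q_\alpha(k|\boldsymbol x_y)\propto\exp\{C(\alpha-\alpha_1)\delta_y(k)\}.$$

This is a model of the form 4.3.

Let $u_a$ give mass $a$ to $y$ and equal masses to the other labels. Divide the two properness inequalities for $u_a$ and $u_b$ by $1-a$ and $1-b$, respectively, and add them. The result is

$$\Big(\frac b{1-b}-\frac a{1-a}\Big)\big(\ell(y,u_a)-\ell(y,u_b)\big)\ge0.$$

Thus $\ell(y,u_a)$ is nonincreasing in $a$. For $\alpha\le\alpha_1$, the risk of the outliers is therefore at least $h_0$.

For any positive $q$, we also have

$$a\,\ell(y,u_a)\le H(u_a,u_a)\le H(u_a,q)\to\ell(y,q)\qquad(a\to1).$$

Hence, as $C\to\infty$, the risk of the outliers at $\alpha=1$ has upper limit at most $K^{-1}\sum_y\inf_q\ell(y,q)$. This is at most $h_T$, because $Em_T$ is uniform.

The total risk at any $\alpha\le\alpha_1$ thus exceeds the total risk at $\alpha=1$ by at least

$$\Big(\epsilon-\frac{1-\epsilon}T\Big)(h_0-h_T)-o(1),$$

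which is positive for large $C$. Every minimizer then lies in $(\alpha_1,1]$. Letting $\alpha_1\to1$ makes its bias arbitrarily close to $d$. ∎

**4.3 Losses Designed for the Model.** So far, the model has been chosen after the loss. One might still hope that each model admits a robust loss of its own. The next theorem rules this out, even for models whose members are nearly mutually singular.

**Theorem 4.** *Suppose that $\epsilon\log K>24$. There is a finite model $\mathcal Q\subset\mathcal P$ with the following properties.*

*(a) Any two distinct members are at distance at least $1-24/(\epsilon\log K)$.*

*(b) For every function $\ell:\mathcal Y\times\mathcal Q\to(-\infty,\infty]$, there are distinct $q,q'\in\mathcal Q$ and $p\in\mathcal N_\epsilon(q)$ such that $H(p,q')\le H(p,q)$.*

**Proof.** The model is a linear regression over the field $\mathbb F_2$. Let $N=\lfloor(\log_2K)/5\rfloor$. Since $\log K>48$, we have $N\ge(\log K)/4>12$.

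*Step 1: The noise.* Make a list of vectors of $G=\mathbb F_2^N$ that contains each vector once and each unit vector $N2^N$ further times. Its length is $M=2^N(N^2+1)$, and its sum is zero. Let $\nu$ be its empirical distribution. Then $0<\nu(z)\le1/N$ for every $z$, and each bit equals one with $\nu$-probability at most $2/N$.

Using convolution on $G$, define

$$w=\epsilon\sum_{t\ge0}(1-\epsilon)^t\nu^{*t},\qquad\text{so that}\qquad w=\epsilon\delta_0+(1-\epsilon)\,\nu*w.\tag{4.4}$$

The mean number of summands is less than $1/\epsilon$. Thus each bit equals one with $w$-probability at most $2/(\epsilon N)$. It follows that $w$ is at distance at least $1-4/(\epsilon N)$ from its translate by any nonzero vector.

*Step 2: The design.* For a rearrangement $x=(x_1,\dots,x_M)$ of the list and $\theta\in\mathbb F_2^M$, write $\theta\cdot x=\sum_j\theta_jx_j\in G$. This is zero if $\theta$ is a constant vector.

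Let $\theta$ be nonconstant, and let $S$ be the larger of its support and the complement of its support. Since the list sums to zero, $\theta\cdot x=\sum_{i\notin S}x_i$. Take $x$ uniformly at random, fix $j\notin S$, and condition on the entries outside $S\cup\{j\}$. Then $x_j$ is drawn from at least $M/2$ entries, among which each value occurs at most $M/N$ times. Hence

$$\Pr(\theta\cdot x=0)\le2/N.$$

Draw $MN^2$ independent rearrangements. By Hoeffding's inequality, the fraction with $\theta\cdot x=0$ exceeds $3/N$ with probability at most $e^{-2M}$. Since there are only $2^M$ vectors $\theta$, we can fix rearrangements for which this happens for no nonconstant $\theta$.

Let $\mathcal X$ consist of all $M$ cyclic shifts of these rearrangements, counted with multiplicity. The bound $3/N$ still holds, because shifting $x$ amounts to shifting $\theta$. In addition, $x_j$ has law $\nu$ whenever one of $x\in\mathcal X$ and $j$ is fixed and the other is uniform.

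*Step 3: The model.* The labels are the pairs $(x,z)\in\mathcal X\times G$. Their number is

$$2^{3N}N^2(N^2+1)^2\le2^{5N}\le K.$$

Any further labels receive mass zero. Let $\mathcal Q$ be the set of distributions

$$q_\theta(x,z)=\frac{w(z+\theta\cdot x)}{|\mathcal X|},\qquad\theta\in\mathbb F_2^M.$$

If $\theta+\theta'$ is constant, then $q_\theta=q_{\theta'}$. Otherwise,

$$\|q_\theta-q_{\theta'}\|\ge\Big(1-\frac3N\Big)\Big(1-\frac4{\epsilon N}\Big)\ge1-\frac6{\epsilon N}.$$

This proves part a.

*Step 4: Balance.* Draw $\theta$ and $j$ independently and uniformly, and obtain $\theta'$ by flipping the $j$th bit of $\theta$. Then $\theta'$ is uniform and independent of $j$, and $q_{\theta'}\ne q_\theta$.

Let $r$ choose $x$ with probability $w(x_j)/(\nu(x_j)|\mathcal X|)$ and set $z=\theta'\cdot x$. Step 2 shows that $r$ is a probability distribution. Put $p=(1-\epsilon)q_\theta+\epsilon r$, and draw $Y=(X,Z)$ from $p$.

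First condition on $\theta$. A clean observation has law $q_\theta$. An outlier has residual $Z+\theta\cdot X=X_j$. Averaging over $j$, the probability that an outlier has $X=x$ and residual $v$ is

$$\frac1M\sum_{j:\,x_j=v}\frac{w(v)}{\nu(v)|\mathcal X|}=\frac{w(v)}{|\mathcal X|}.$$

Hence $Y$ has conditional law $q_\theta$.

Now condition on $\theta'$ instead. After averaging over $j$, the variable $X$ is uniform for both kinds of observation. Given $X$, the residual $Z+\theta'\cdot X$ has law $\nu*w$ for a clean observation, and it is zero for an outlier. By equation 4.4, $Y$ has conditional law $q_{\theta'}$.

Thus $(q_\theta,q_{\theta'},p)$ is balanced, and part b follows from lemma 2. ∎

The order $1/\log K$ is sharp. By equation 4.1, the loss $\ell_{1/K}$ identifies the true member of any model with pairwise distances at least $1/2$ whenever $\epsilon\log K<1/36$.

Density estimation was one of the extensions proposed by Murata et al. (2004). There, theorem 4 leaves no positive contamination level.

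**Corollary 1.** *There is a countable family $\mathcal Q$ of densities on $[0,1]$, with pairwise distances at least $0.99$, that has the following property. Let $\ell(\cdot,q)$, $q\in\mathcal Q$, be any measurable functions with integrable negative parts. For every $\epsilon>0$, there are distinct $q,q'\in\mathcal Q$ and a bounded density $p\in\mathcal N_\epsilon(q)$ such that*

$$\int\ell(y,q')p(y)\,dy\le\int\ell(y,q)p(y)\,dy.$$

**Proof.** For each integer $k\ge2$, take the model of theorem 4 with contamination $1/k$ and $\log K\ge2400k$. Represent its labels by equal subintervals of $[2^{-k},2^{1-k})$. Let $\mathcal Q$ be the union of the resulting families of step densities. Different families have disjoint supports. Given $\epsilon$, choose $k$ with $1/k\le\epsilon$, average the loss over each subinterval of the $k$th family, and apply theorem 4b. ∎

Thus every M-estimator has breakdown point zero on this model. In contrast, for $\epsilon\le0.49$, the true density is the unique member of $\mathcal Q$ nearest to $p$ in total variation. The robustness that minimum distance estimators enjoy in every model cannot be obtained from an average loss.

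**4.4 Illustrative Examples.** We compare the optimum with some familiar losses.

*Logarithmic loss, AdaBoost, and MadaBoost.* For the boosting losses, take

$$\ell(y,q)=\sum_kU\Big(\frac12\log\frac{q(k)}{q(y)}\Big).$$

All three losses are nonnegative, and $\ell(2,q_0)\to\infty$ as $q_0\to\delta_1$. With outliers at label 2, any fixed positive $q$ near $\delta_2$ is eventually preferred to $q_0$. Hence $B_\ell(\epsilon)=1$ for every $\epsilon$. This does not conflict with the optimality of MadaBoost, which concerns one step along a classifier with values $\pm1$.

*The $\beta$-type loss.* For $\beta>0$, let

$$\ell(y,q)=-\frac{q(y)^\beta}\beta+\frac1{1+\beta}\sum_kq(k)^{1+\beta}.$$

Take $K=2n+1$, and let $q_0$ be uniform on $n$ labels. Let $q$ spread the mass $1-\epsilon$ uniformly over $n$ other labels and put the mass $\epsilon$ on the last one, where the outliers lie. Substitution gives

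$$H(p,q)-H(p,q_0)\le\frac{n^{-\beta}}\beta-\frac{\epsilon^{1+\beta}}{\beta(1+\beta)}.$$

Therefore $B_\ell(\epsilon)=1$ as soon as $\epsilon^{1+\beta}\ge(1+\beta)n^{-\beta}$. For fixed $\beta$, the tolerable contamination decreases polynomially in $K$, compared with the optimal order $1/\log K$.

For instance, let $K=50{,}001$ and $\epsilon=0.01$. The square-type loss ($\beta=1$) has maximum bias one. Theorem 1 with $\tau=1/(5K)$ gives $B_\tau(\epsilon)<0.22$.

## 5 Conclusion

We have determined the smallest worst-case contamination bias of loss minimization, up to constants for every number of labels and with the exact constant for many labels. The asymptotic optimum over all losses is attained by a $U$-divergence, namely a smoothed KL divergence. No loss tolerates contamination much larger than $1/\log K$ in every model, even when it is allowed to depend on the model.

The results concern global minimizers of the population risk. The loss $\ell_\tau$ is not convex in the parameters of a logistic model, and we have not shown that a greedy boosting algorithm reaches its minimizer. The exact optimum for a fixed small $K$ also remains open, as does a description of the models that admit a robust loss.

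## References

Baraud, Y., Birgé, L., & Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae, 207*, 425–517.

Basu, A., Harris, I. R., Hjort, N. L., & Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika, 85*, 549–559.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 42*, 273–325.

Domingo, C., & Watanabe, O. (2000). MadaBoost: A modification of AdaBoost. In *Proceedings of the Thirteenth Conference on Computational Learning Theory* (pp. 180–189).

Donoho, D. L., & Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics, 16*, 552–586.

Fedotov, A. A., Harremoës, P., & Topsøe, F. (2003). Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory, 49*, 1491–1498.

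Fujisawa, H., & Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis, 99*, 2053–2081.

Haghtalab, N., Musco, C., & Waggoner, B. (2019). Toward a characterization of loss functions for distribution learning. In *Advances in Neural Information Processing Systems, 32*.

He, X., & Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Annals of Statistics, 21*, 314–337.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics, 35*, 73–101.

Kanamori, T., Takenouchi, T., Eguchi, S., & Murata, N. (2007). Robust loss functions for boosting. *Neural Computation, 19*, 2183–2244.

Long, P. M., & Servedio, R. A. (2008). Random classification noise defeats all convex potential boosters. In *Proceedings of the 25th International Conference on Machine Learning*.

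Murata, N., Takenouchi, T., Kanamori, T., & Eguchi, S. (2004). Information geometry of U-Boost and Bregman divergence. *Neural Computation, 16*, 1437–1481.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability, 26*, 557–567.

Patrini, G., Rozza, A., Menon, A. K., Nock, R., & Qu, L. (2017). Making deep neural networks robust to label noise: A loss correction approach. In *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*.

Szegedy, C., Vanhoucke, V., Ioffe, S., Shlens, J., & Wojna, Z. (2016). Rethinking the Inception architecture for computer vision. In *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*.

Takenouchi, T., & Eguchi, S. (2004). Robustifying AdaBoost by adding the naive error rate. *Neural Computation, 16*, 767–787.

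Vajda, I. (1970). Note on discrimination information and variation. *IEEE Transactions on Information Theory, 16*, 771–773.
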